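\documentclass{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tv}{\widetilde{v}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\D}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Error Estimate for Approximate Dynamic Risk Evaluation in Markov Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lin and Ruszczy\'nski estimated the error of a finite-horizon risk evaluation in a Markov system by the integrated transportation distances between the true and the approximate kernels. Their theorem concerns transition risk mappings that are Lipschitz continuous in the measure and in the value function, applied to $p$-integrable value functions. We prove it with the same generality and the same constants by showing that the $\Lc_p$ norms of the errors satisfy a scalar one-step inequality. The proof uses the Minkowski inequality once and the definition of a mixture distribution once. The pointwise multistage estimate on which the original proof is built is no longer needed.
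\end{abstract}

\noindent\textbf{Keywords:} Wasserstein Distance, Markov Risk Measures, Error Propagation

\section{Introduction}

Let the state of a system move in a Polish space $\Xc$ according to stochastic kernels $Q_t$:
\begin{equation}
\label{forward}
X_0\sim\lambda_0,\qquad X_{t+1}\sim Q_t(X_t),\quad t=0,\dots,T-1.
\end{equation}
Given Borel cost functions $c_t:\Xc\to\Rb$, the risk of the remaining costs is calculated backward in time:
\begin{equation}
\label{backward}
v_T=c_T,\qquad v_t(x)=c_t(x)+\sigma_t\big(x,Q_t(x),v_{t+1}\big),\quad x\in\Xc,\quad t=T-1,\dots,0.
\end{equation}
The \emph{transition risk mapping} $\sigma_t$ assigns a real number to a state $x$, a distribution $\mu$ of the next state, and a function $v$ of the next state. The choice $\sigma_t(x,\mu,v)=\Eb_\mu[v]$ gives the expected total cost, and $\sigma_t(x,\mu,v)=\max\big(r_t(x),\Eb_\mu[v]\big)$ gives optimal stopping with rewards $r_t$. Markov risk measures \cite{Rus} supply many other mappings that are nonlinear in both $\mu$ and $v$.

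Lin and Ruszczy\'nski \cite{LR} replace each $Q_t$ by a simpler kernel $\tQ_t$. They require that the Wasserstein distance between $Q_t(x)$ and $\tQ_t(x)$ have $\Lc_p$ norm at most $\varDelta_t$ under the state distribution $\tl_t$ of the approximate system. Their main result \cite[Thm.~4.1]{LR} bounds the $\Lc_p(\tl_t)$ error $E_t$ of the value function by a weighted sum of $\varDelta_t,\dots,\varDelta_{T-1}$. It assumes that $\sigma_t$ is Lipschitz continuous in the measure, with a constant $L_t$, and in the ($p$-integrable) value function, with a constant $K_t$.

The objective of this paper is to prove that theorem more simply. We show that, under the same assumptions,
\[
E_t\le L_t\varDelta_t+K_tE_{t+1},\qquad E_T=0,
\]
and the theorem follows by unrolling this recursion. After fixing the notation in \S\ref{s:prelim}, we recall the distance between kernels in \S\ref{s:distance}. Only its definition is used; we also note there that the metrization statement \cite[Thm.~3.7]{LR} fails in general. In \S\ref{s:main} we state and prove the error estimate, compare the two proofs, and verify that the constants cannot be reduced.

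The only earlier proof of this theorem known to us is the original one; the sequel \cite{LR2} restates the result without proof. That proof bounds the error at each individual state, by an induction involving the future marginals of the approximate system restarted from that state, and integrates at the end. We keep its splitting of the one-step error into two terms. Our contribution is the observation that integrating immediately after this splitting removes the rest of the construction.

Recursions for norms of errors are a standard device, and we do not claim the device as new. Bally and Pag\`es \cite{BP} use backward induction on $\Lc_p$ errors for quantized stopping problems, and Munos \cite{Munos} studies the propagation of $\Lc_p$ errors in approximate value iteration. Closest in form to our argument is the proof of \cite[Thm.~1.6]{PP}, a result going back to \cite{MP}. There, the Minkowski inequality produces a forward scalar recursion that bounds the nested distance, under estimates that are uniform over all histories.

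Finally, for expected values, estimates of this type are known as simulation lemmas \cite{KS}. A finite-horizon version, with total variation errors averaged over the visited states, appears in \cite[\S10.9]{MF}. An extension to recursive optimized certainty equivalents is given in \cite[Lem.~10]{XGH}.

\section{Preliminaries}
\label{s:prelim}

Throughout, $(\Xc,d)$ is a Polish space, $\Pc(\Xc)$ is the set of its Borel probability measures, and $p\in[1,\infty)$ is fixed.

\subsection{Kernels and mixtures}

For $\mu\in\Pc(\Xc)$ and a Borel function $f:\Xc\to\Rb$, we write
\[
\|f\|_{p,\mu}=\Big(\int_\Xc|f(y)|^p\;\mu(\D y)\Big)^{1/p},
\]
and $f\in\Lc_p(\mu)$ if this number is finite. A \emph{kernel} is a mapping $Q:\Xc\to\Pc(\Xc)$ for which $x\mapsto Q(B|x)$ is Borel for every Borel set $B$. Its \emph{mixture} with $\lambda\in\Pc(\Xc)$ is the probability measure $\lambda\circ Q$ defined by
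\begin{equation}
\label{mixture}
\int_\Xc g(y)\;(\lambda\circ Q)(\D y)=\int_\Xc\int_\Xc g(y)\;Q(\D y|x)\;\lambda(\D x),\quad\text{for all Borel } g\ge0.
\end{equation}
Here and below, it is enough that $Q$ be defined on $\supp\lambda$.

\subsection{The Wasserstein distance}

Let $\Pc_p(\Xc)$ consist of those $\mu\in\Pc(\Xc)$ for which $d(x_0,\cdot)\in\Lc_p(\mu)$ for some $x_0\in\Xc$.

\begin{definition}
For $\mu,\nu\in\Pc_p(\Xc)$, the Wasserstein distance of order $p$ is
\[
W_p(\mu,\nu)=\inf_{\pi}\Big(\int_{\Xc\times\Xc}d(y,y')^p\;\pi(\D y,\D y')\Big)^{1/p},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.
\end{definition}

The function $W_p$ is a metric on $\Pc_p(\Xc)$, and it is lower semicontinuous with respect to the weak convergence of measures \cite[Ch.~6]{Villani}.

\section{The Integrated Transportation Distance}
\label{s:distance}

\begin{definition}[{\cite[Def.~3.2]{LR}}]
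For kernels $Q,\tQ$ with values in $\Pc_p(\Xc)$ and a marginal $\lambda\in\Pc(\Xc)$, the integrated transportation distance is
\begin{equation}
\label{ITD}
\Wc_p^\lambda(Q,\tQ)=\big\|W_p\big(Q(\cdot),\tQ(\cdot)\big)\big\|_{p,\lambda}.
\end{equation}
\end{definition}

The function under the norm is Borel, because kernels are Borel mappings for the weak topology and $W_p$ is lower semicontinuous. In \cite{LR}, a growth condition on the kernels and a moment condition on $\lambda$ make \eqref{ITD} finite. We do not need them, since finite bounds on the distances will be assumed directly. The same quantity is studied as the fibered Wasserstein distance in \cite{PePo,BWPD}.

We use none of the theorems of \cite[\S3]{LR}. One of them calls for a caution.

\begin{remark}
According to \cite[Thm.~3.7]{LR}, if $\iint f(x,y)\,Q_k(\D y|x)\,\lambda(\D x)$ converges to $\iint f(x,y)\,Q(\D y|x)\,\lambda(\D x)$ for all continuous $f$ with $|f(x,y)|\le1+d(y_0,y)^p$, then $\Wc_p^\lambda(Q_k,Q)\to0$. The classical oscillation example from the theory of Young measures disproves this implication. Let $\lambda$ be the Lebesgue measure on $\Xc=[0,1]$, and set
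\[
b_k(x)=\lfloor2^kx\rfloor\bmod2,\qquad Q_k(x)=\delta_{b_k(x)},\qquad Q(x)=\tfrac12(\delta_0+\delta_1).
\]
The two integrals differ by $\frac12\int_0^1(-1)^{b_k(x)}\big[f(x,0)-f(x,1)\big]\,\D x$. Pairing adjacent dyadic intervals and using the uniform continuity of $f$, we see that this tends to $0$. However, $\Wc_p^\lambda(Q_k,Q)=2^{-1/p}$ for all $k$. The two modes of convergence are compared in \cite[\S3]{BWPD}. The error estimate is not affected.
\end{remark}

\section{The Error of the Approximate Risk Evaluation}
\label{s:main}

We first describe the scheme of \cite[\S4]{LR}. The kernels $Q_t$ in \eqref{forward} take values in $\Pc_p(\Xc)$. Start from $\tl_0=\lambda_0$. For $t=0,\dots,T-1$, put $\Xc_t=\supp\tl_t$, choose a kernel $\tQ_t:\Xc_t\to\Pc_p(\Xc)$ with
\begin{equation}
\label{Delta}
\Wc_p^{\tl_t}(Q_t,\tQ_t)\le\varDelta_t<\infty,
\end{equation}
and define $\tl_{t+1}=\tl_t\circ\tQ_t$. The approximate value functions satisfy
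\begin{equation}
\label{approx}
\tv_T=c_T,\qquad\tv_t(x)=c_t(x)+\sigma_t\big(x,\tQ_t(x),\tv_{t+1}\big),\quad x\in\Xc_t,\quad t=T-1,\dots,0;
\end{equation}
for $t<T$, they may be extended outside $\Xc_t$ in any Borel way.

The two assumptions of \cite{LR} are the following, for all $t=0,\dots,T-1$ and $x\in\Xc_t$, with constants $L_t,K_t\ge0$.
\begin{description}
\item[(A1)] For all $\mu,\nu\in\Pc_p(\Xc)$,
\[
\big|\sigma_t(x,\mu,v_{t+1})-\sigma_t(x,\nu,v_{t+1})\big|\le L_t\,W_p(\mu,\nu).
\]
\item[(A2)] For all $v,w\in\Lc_p\big(\tQ_t(x)\big)$,
\[
\big|\sigma_t\big(x,\tQ_t(x),v\big)-\sigma_t\big(x,\tQ_t(x),w\big)\big|\le K_t\,\|v-w\|_{p,\tQ_t(x)}.
\]
\end{description}
As in \cite{LR}, the value functions are understood to be Borel and to lie in the space on which (A2) is posed:
\begin{equation}
\label{domain}
v_{t+1},\,\tv_{t+1}\in\Lc_p\big(\tQ_t(x)\big)\quad\text{for $\tl_t$-almost all }x.
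\end{equation}
The original proof uses this convention tacitly, at every $x\in\Xc_t$, when it applies (A2) to this pair. We return to it in Remark~\ref{r:domain}.

\begin{theorem}[Lin and Ruszczy\'nski]
\label{t:main}
Under {\rm(A1)--(A2)}, with the convention \eqref{domain},
\begin{equation}
\label{estimate}
\|\tv_t-v_t\|_{p,\tl_t}\le\sum_{\tau=t}^{T-1}L_\tau\bigg(\prod_{j=t}^{\tau-1}K_j\bigg)\varDelta_\tau,\qquad t=0,\dots,T-1,
\end{equation}
where an empty product equals $1$. In particular, if $\lambda_0=\delta_{x_0}$, the sum for $t=0$ bounds $|\tv_0(x_0)-v_0(x_0)|$.
\end{theorem}

\begin{proof}
Put $e_t=\tv_t-v_t$ and $E_t=\|e_t\|_{p,\tl_t}$. Subtracting \eqref{backward} from \eqref{approx} and using (A1) and (A2), we get for $\tl_t$-almost all $x$
\begin{equation}
\label{split}
\begin{aligned}
|e_t(x)|&\le\big|\sigma_t\big(x,\tQ_t(x),v_{t+1}\big)-\sigma_t\big(x,Q_t(x),v_{t+1}\big)\big|\\
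&\quad+\big|\sigma_t\big(x,\tQ_t(x),\tv_{t+1}\big)-\sigma_t\big(x,\tQ_t(x),v_{t+1}\big)\big|\\
&\le L_t\,W_p\big(Q_t(x),\tQ_t(x)\big)+K_t\,\|e_{t+1}\|_{p,\tQ_t(x)}.
\end{aligned}
\end{equation}
Regard the last two terms as functions of $x$, and take their norms in $\Lc_p(\tl_t)$. By \eqref{Delta}, the first norm is at most $L_t\varDelta_t$. The second equals $K_tE_{t+1}$, because $\tl_{t+1}=\tl_t\circ\tQ_t$ and \eqref{mixture} give
\[
\int_{\Xc_t}\int_\Xc|e_{t+1}(y)|^p\;\tQ_t(\D y|x)\;\tl_t(\D x)=E_{t+1}^p.
\]
Hence, by the Minkowski inequality,
\begin{equation}
\label{recursion}
E_t\le L_t\varDelta_t+K_tE_{t+1}.
\end{equation}
Since $E_T=0$, unrolling \eqref{recursion} yields \eqref{estimate}.
\end{proof}

\begin{remark}
Inequality \eqref{split} is common to both proofs. From it, the proof in \cite{LR} derives by induction the pointwise estimate
\begin{equation}
\label{pointwise}
|e_t(x)|\le\sum_{\tau=t}^{T-1}L_\tau\bigg(\prod_{j=t}^{\tau-1}K_j\bigg)\Wc_p^{\delta_x\circ\tQ_t\circ\dots\circ\tQ_{\tau-1}}(Q_\tau,\tQ_\tau),
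\end{equation}
which involves an auxiliary marginal for each state $x$ and each pair of times $t\le\tau$. The induction step applies the Minkowski inequality to the whole sum and rewrites each term by a composition identity \cite[Eq.~(22)]{LR}. A second integration of the sum and a second identity \cite[Eq.~(23)]{LR} then give \eqref{estimate}.

The proof above carries one number per stage. It dispenses with \eqref{pointwise} and the auxiliary marginals, and it replaces the two multistep identities by the one-step definition \eqref{mixture}. This is possible because (A2) measures the next error under $\tQ_t(x)$, the same kernel that takes $\tl_t$ to $\tl_{t+1}$.
\end{remark}

\begin{remark}
\label{r:domain}
Convention \eqref{domain} holds automatically when the measures $\tQ_t(x)$ have finite supports, as in the particle method of \cite[\S5]{LR}. In general, it suffices to check it for the true value functions. Indeed, if $E_{t+1}<\infty$, then \eqref{mixture} gives $e_{t+1}\in\Lc_p(\tQ_t(x))$ for $\tl_t$-almost all $x$. Thus $\tv_{t+1}$ inherits the integrability of $v_{t+1}$, inequality \eqref{recursion} is valid, and $E_t<\infty$; the induction starts from $E_T=0$. In particular, since $\tQ_t(x)\in\Pc_p(\Xc)$, the convention holds whenever the functions $v_t$ are Lipschitz continuous, as they are assumed to be in the examples of \cite[\S4]{LR}.

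Some such convention is a necessary part of the original statement, because (A2) says nothing about functions outside $\Lc_p$. To see this, take $\Xc=\Rb$, $T=2$, $\lambda_0=\delta_0$, and let $Q_0(x)=\tQ_0(x)$ be the standard normal distribution. Set $Q_1(x)=\delta_0$, $\tQ_1(x)=\delta_1$, $c_0=c_2=0$, $c_1(y)=\exp(y^2)$, and $\sigma_1(x,\mu,v)=\int y\,\mu(\D y)$. Then $v_1=c_1$ and $\tv_1=c_1+1$ are not in $\Lc_p(\tQ_0(0))$. Let $\sigma_0(x,\mu,v)$ equal $1$ for $v=c_1+1$, and $0$ otherwise. Read without \eqref{domain}, the assumptions hold with $L_0=K_0=K_1=0$ and $L_1=1$. The bound at $t=0$ is then $0$, while the error is $1$.
\end{remark}

We close by checking that the estimate is attained.

\begin{example}
Let $L_t,K_t,\varDelta_t$ be arbitrary positive numbers. Take $\Xc=\Rb$, $\lambda_0=\delta_0$, $c_0=0$, and
\[
Q_t(x)=\delta_0,\qquad\tQ_t(x)=\delta_{\varDelta_t},\qquad\sigma_t(x,\mu,v)=K_t\,\Eb_\mu[v],\qquad c_{t+1}(y)=\frac{L_t}{K_t}\,y.
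\]
All costs vanish at $0$, so $v_t=c_t$ and $\sigma_t(x,\mu,v_{t+1})=L_t\int y\,\mu(\D y)$. The means of two measures differ by at most their Wasserstein distance, which gives (A1). Both (A2) and \eqref{Delta} hold with equality. Moreover,
\[
e_t(x)=K_t\,\tv_{t+1}(\varDelta_t)=L_t\varDelta_t+K_t\,e_{t+1}(\varDelta_t),\qquad x\in\Xc_t.
\]
These errors are nonnegative and $\tl_{t+1}=\delta_{\varDelta_t}$. Therefore \eqref{recursion} and \eqref{estimate} are equalities for every $t$ and every $p$. \hfill$\Box$
\end{example}

\end{document}
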